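# The zero critical point in the unconstrained Z-eigenvalue problem: dimension-free bounds for odd orders

Claude

*Autonomous unpublished manuscript*

**Abstract:** Z-eigenpairs of a symmetric tensor can be found by unconstrained minimization, but a run that ends at the origin gives no eigenpair. We ask how often gradient flow from a uniformly random direction ends there. We study the worst case over regular tensors of odd order, an open dense class for which the origin is a saddle point. For odd orders at least five, the supremum of the probability is $1/2$ in every dimension $n\ge2$. For order three, at most one local maximizer on the sphere can cause the failure. Nevertheless, the supremum lies between $c$ and $1/2-c$ for all $n\ge2$, where $c>0$ is an absolute constant. The lower bound comes from a stable cascade of cubic gradient systems.

**Keywords:** symmetric tensors; Z-eigenvalues; gradient flow; degenerate saddle point; basin of attraction

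**Mathematics Subject Classification:** 15A18, 15A69, 37C10, 90C26

## 1. Introduction

The Z-eigenvalues of Qi [1] and Lim [2] are the critical values of a form $\mathcal Ax^m$ on the unit sphere. Kolda and Mayo [3] computed them by a shifted power method. Han [4] removed the constraint for even orders, following Auchmuty [5]. Cao, Yang, Li and Jiang [6] treated all orders by minimizing
$$f(x)=\frac1{2m}|x|^{2m}-\frac1m\mathcal Ax^m. \tag{1.1}$$
When a run ends at $x=0$, they start again with a shifted function. Their motivation for the shift is a tensor with no positive Z-eigenvalue. A nonzero tensor of odd order always has one, and the origin is then a saddle point of $f$. We ask how often descent from a random start still ends there.

Several works bear on this question. Lee et al. [7] proved that strict saddle points are almost never reached, but here the Hessian vanishes. Achour, Hryniewicz and Westdickenberg [8] gave conditions for avoiding non-strict saddles. Kumar and Haupt [9] showed that homogeneous gradient flows converge either in direction or to zero. Lasserre [10, 11] studied spurious local minima of forms on the sphere.

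Failure with positive probability is easy to exhibit. By Lemma 1 below, it occurs for the third-order tensor in [3, Table 3.2]. It also occurs for $\mathcal Ax^3=-\sum_i x_i^3$, with probability $2^{-n}$. We know of no published result that decides whether the worst-case probability for order three tends to zero with the dimension $n$.

Our contributions concern gradient flow and the regular tensors of Definition 1:

- For odd $m\ge5$ and $n\ge2$, the supremum of the failure probability is exactly $1/2$ (Theorem 1).
- For $m=3$ and $n\ge2$, the probability is at most $1/2-c$ (Theorem 2).
- For $m=3$ and every $n\ge2$, the probability exceeds an absolute constant $c>0$ on a nonempty open set of tensors (Theorem 3). This is the main result.

The idea of passing a signal along small quadratic circuits on geometric scales is borrowed from Tao [12], whose circuits conserve energy. Ours must be gradient systems and must tolerate noise in every coordinate.

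Section 2 reduces the question to the sphere and proves Theorems 1 and 2. Section 3 constructs the cascade and proves its stability. Section 4 proves Theorem 3.

## 2. The zero critical point for tensors of odd order

Let $m\ge3$ be odd, let $n\ge2$, and let $\mathcal A$ be a real symmetric tensor of order $m$ and dimension $n$. Write $\mathcal Ax^m=\sum a_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}$ and $\mathcal Ax^{m-1}=\frac1m\nabla(\mathcal Ax^m)$. *Descent* means negative gradient flow. The direction of a Euclidean descent trajectory of a form moves along a descent trajectory of that form on the unit sphere.

**Definition 1.** A pair $(\lambda,u)$ with $\mathcal Au^{m-1}=\lambda u$ and $|u|=1$ is a *Z-eigenpair*. The tensor is *regular* if $0$ is not a Z-eigenvalue and all critical points of $\mathcal Ax^m$ on the sphere are nondegenerate.

Regularity is an open condition. It is dense by transversality, since the value and spherical gradient of a form at a point can be prescribed freely.

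**Lemma 1.** Let $\mathcal A$ be regular, $\dot x=-\nabla f(x)$ and $x(0)\ne0$. Then $x/|x|$ follows the spherical descent of $-\mathcal Ax^m$ to its limit, which is a Z-eigenvector. Moreover, $x\to0$ if and only if the corresponding Z-eigenvalue $\lambda$ is negative.

*Proof.* Put $x=ru$ with $|u|=1$, and $ds=r^{m-2}dt$. Then
$$\frac{du}{ds}=\mathcal Au^{m-1}-(\mathcal Au^m)u,\qquad \frac{d\log r}{ds}=\mathcal Au^m-r^m.$$
Thus $r$ is bounded above, and is bounded below on bounded $s$-intervals. Hence $s\to\infty$ with $t$. There are finitely many critical points, so $u$ converges. The second equation gives $r\to0$ if $\lambda<0$, and $r^m\to\lambda$ if $\lambda>0$. □

**Definition 2.** Let $P(\mathcal A)$ be the probability that $x\to0$ when $x(0)/|x(0)|$ is uniform. Let $\pi_m(n)$ be its supremum over regular tensors.

By the stable manifold theorem, $P(\mathcal A)$ is the total measure of the basins of the local maximizers with negative value. Failure requires $\mathcal Ax(0)^m<0$, so $\pi_m(n)\le1/2$.

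**Lemma 2.** Let $q$ be a form of degree $m$, and let $\mathcal N$ be a closed spherical cap smaller than a hemisphere. Suppose that $q\ge0$ on $\mathcal N$ and that the spherical descent field points strictly inward on $\partial\mathcal N$. If the points whose trajectories enter the interior of $\mathcal N$ have measure greater than $c$, then $P>c$ on a nonempty open set of regular tensors.

*Proof.* A compact set of measure greater than $c$ is carried into the interior of $\mathcal N$ at a common time. This property and the inward pointing survive small perturbations of $q$. Add a small positive multiple of $\langle u,x\rangle^m$, where $u$ is the center of $\mathcal N$, so that $q>0$ on $\mathcal N$. Now apply Lemma 1 to any regular $\mathcal A$ with $-\mathcal Ax^m$ close to $q$. □

**Theorem 1.** If $m\ge5$ is odd and $n\ge2$, then $\pi_m(n)=1/2$.

*Proof.* Take $q=x_1(x_1^2-\delta^2|x|^2)^2|x|^{m-5}$. On the sphere, $q$ is a function of $x_1$ whose derivative is negative at $x_1=\delta/2$. Apply Lemma 2 to $\mathcal N=\{x_1\ge\delta/2\}$ and let $\delta\downarrow0$. □

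The first assertion of the next theorem is a version of the known fact that a cubic polynomial has at most one strict local minimizer; see Ahmadi and Zhang [13].

**Theorem 2.** A regular third-order tensor has at most one local maximizer on the sphere with negative value. There is an absolute $c>0$ such that $\pi_3(n)\le1/2-c$ for all $n\ge2$.

*Proof.* Let $u$ be such a maximizer, and choose coordinates $(x_1,y)$ with $u=(1,0)$. The optimality conditions give
$$q:=-\mathcal Ax^3=\lambda x_1^3+x_1y^{T}Sy+h(y),\qquad \lambda>0,\quad S\succeq\tfrac32\lambda I.$$
Hence
$$\langle u,\nabla q(x)\rangle\ge\tfrac32\lambda\big(|x|^2+\langle u,x\rangle^2\big). \tag{2.1}$$
Suppose that $u'$ is another such maximizer, with $q(u')=\lambda'$, and put $s=\langle u,u'\rangle$. Then $2\lambda's\ge\lambda(1+s^2)$ and $2\lambda s\ge\lambda'(1+s^2)$, which forces $s=1$.

If there is no such $u$, then $P(\mathcal A)=0$. Otherwise, let $B$ be the cone over its basin. We have $q>0$ on $B$. By (2.1), the hemisphere $x_1\le0$ is forward invariant, so $x_1>0$ on $B$. Put $D=\{x_1>0\}\setminus B$. For standard Gaussian $x$, we get $P(\mathcal A)=1/2-\Pr(D)$.

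Normalize $\operatorname{tr}S=1$. Then $\lambda\le2/3$, and $\|q-h\|_2\le5$ in the Gaussian $L^2$ norm. Since $B$ is invariant under the local flow of $\nabla q$, we have $\int_B\operatorname{div}(\varphi\nabla q)=0$ for smooth compactly supported $\varphi$. By approximation this holds for the Gaussian density. The divergence theorem on $\{x_1>0\}$ now gives
$$\mathbb E\big[1_D\,(3q-\Delta q)\big]=(2\pi)^{-1/2}.$$
The Ornstein–Uhlenbeck operator $x\cdot\nabla-\Delta$ has norm $3$ on polynomials of degree at most three. Therefore $\Pr(D)\ge(18\pi\|q\|_2^2)^{-1}$. This settles the case $\|h\|_2\le20$.

Suppose that $\|h\|_2>20$. Hypercontractivity gives $\|h\|_4^4\le9^3\|h\|_2^4$ [14]. By the Paley–Zygmund inequality and oddness, $\Pr(h\le-10)\ge c_0:=9^{-2}/32$. By Markov's inequality, both $h\le-10$ and $y^TSy\le2/c_0$ hold with probability at least $c_0/2$. If also $0<x_1<c_0$, then $q<0$, so $x\in D$. □

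## 3. A cascade of cubic forms and its stability

A block of $D$ Gaussian coordinates has norm $\sqrt D+O(1)$. A variable that enters only through its square can therefore be started near any large value at no cost in probability. We use such variables to raise a signed amplitude from order $1$ to order $\sqrt n$ and to lower it again. They are all consumed on the way.

**Definition 3.** A *cell* is a cubic form
$$G(w,\omega)=H(w)+\tfrac12\omega\,w^TQw,\qquad w=(\zeta,y),\quad\omega\in\mathbb R,$$
even in each coordinate of $y$, together with a Euclidean descent trajectory $(\bar w,\bar\omega)(\tau)$, such that:

(i) $Q$ is symmetric and nonsingular, with smallest positive eigenvalue $1$;

(ii) $\bar w(0)=(\mathbf e,v)$ with $|\mathbf e|=1$ and all $v_i>0$, and $\bar\omega(0)=0\ne\bar\omega'(0)$;

(iii) $(\bar w,\bar\omega)\to(0,\theta)$ with $\theta>0$.

We call $\zeta$ the *signed* and $y$ the *even* coordinates, and identify $\mathbf e$ with $(\mathbf e,0)$. The cell has *input* $\mathbf e$, *factor* $\theta$ and *profile* $a=\langle\mathbf e,\bar w\rangle$. It is *tame* if $Q\succeq-\frac1{10}I$.

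We have $\bar w'=-(\theta Q+o(1))\bar w$. By Perron's theorem [15, Chapter X], the exponential rate of $\bar w$ is an eigenvalue of $-\theta Q$. Thus $|\bar w|\le Ce^{-0.9\theta\tau}$. The variational equation is
$$\Xi'=-(\nabla^2H(\bar w)+\bar\omega Q)\Xi-VQ\bar w,\qquad V'=-\bar w^TQ\Xi. \tag{3.1}$$
For a tame cell its solutions grow at most like $e^{\theta\tau/8}$, so $V$ converges exponentially. The *gain* of a tame cell is $\bar V(\infty)/\theta$, where $(\bar\Xi,\bar V)$ is the solution starting at $(\mathbf e,0)$.

A cell is *compatible* with a following cell of profile $\tilde a$ if, for some finite $T$,
$$0<\tilde a\le1\ \text{ on }[0,T],\qquad \|Q\|\int_T^\infty|\tilde a|<\frac1{200}\int_0^T\tilde a. \tag{3.2}$$
This always holds if $\tilde a$ is positive and decreasing. It is unaffected by rescaling the time of $\tilde a$.

**Lemma 3.** There are cells with arbitrarily large factor, and there is a tame cell $\mathsf B$ with factor below $1/3$. Each has one signed coordinate and a positive profile with negative derivative.

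*Proof.* Take $\alpha,s>0$ with $\gamma:=\frac14(\alpha+2s-4-2\alpha^2/s)>0$. Put $\beta=2\sqrt s$, $\kappa=\alpha+s$, $\ell=\alpha z+\beta\omega$, and
$$\mu=\frac{\alpha\kappa}\beta+\frac{\beta\gamma}2=\frac\beta8(2\kappa+\alpha-4),\qquad 3b=\kappa-\frac{(\kappa+\alpha)\gamma}2-\frac{2\alpha\mu}\beta,$$
$$G=\tfrac14(2\kappa z+\ell)y_1^2+\tfrac12(\kappa z+\ell)y_2^2-\mu z^2\omega+bz^3.$$
Substitution shows that the descent equations hold whenever
$$y_1^2=z\ell,\qquad y_2^2=\gamma z^2,\qquad z'=-z(\kappa z+\ell),\qquad \ell'=-\kappa z\ell.$$
Start at $z=1$, $\omega=0$, where $\omega'=\alpha^2/\beta$. Since $(z/\ell)'=-z$, we get $\ell=\alpha\exp(\kappa z/\ell-\kappa/\alpha)$. Thus $z$ and $z/\ell$ decrease to $0$, and $\theta=(\alpha/\beta)e^{-\kappa/\alpha}$.

Multiplying $G$ by $2/\beta$ only rescales time, and gives $Q=\operatorname{diag}(-4\mu/\beta,1,2)$. The choice $s=\alpha>4$ gives $\theta=\sqrt\alpha/(2e^2)$. The choice $s=2$, $\alpha=1/20$ gives $\mathsf B$, with $4\mu/\beta=3/40$. □

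Errors would multiply along a chain of these cells. The next cell removes an input error to first order.

**Lemma 4.** There is a tame cell $\mathsf Z$ of gain zero, with the same factor and profile as $\mathsf B$.

*Proof.* For $\mathsf B$, let $\psi(\tau)$ be the covector that sends data for (3.1) at time $\tau$ to $V(\infty)$. In the coordinates $(z,-y_1,-y_2,\omega)$, the matrix of (3.1) has nonnegative off-diagonal entries. Hence $\psi_z\ge0$ and $\psi_{y_1}\le0$. The decay of $\bar w$ gives $\psi\to(0,0,0,1)$.

The quadratic form
$$E=y_1^2-\frac{2\alpha}\gamma y_2^2+\alpha z^2-\beta z\omega$$
vanishes on the trajectory. Let $g(\tau)$ be its gradient there, so that $g_z(0)=2\alpha$. For large $\tau$ we have $g_z<0$, and therefore
$$\langle\psi,g\rangle\le\bar z\big(-\beta\psi_\omega+4\alpha\gamma^{-1/2}|\psi_{y_2}|\big)<0.$$
Fix such a time $T$. Then fix $\Lambda>0$ with
$$\psi_z(0)+2\alpha\Lambda\langle\psi(T),g(T)\rangle<0. \tag{3.3}$$
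Put $\rho=\bar\omega(T)/\bar z(T)$ and $\varphi(\tau)=\int_0^\tau(\rho\bar z-\bar\omega)$. Since $\bar\omega/\bar z$ increases, $\varphi$ rises until $T$ and then falls. It returns to $0$ at some time $T'$.

Add a signed coordinate $\eta$, and add $\epsilon\eta E+\frac M2(\omega-\rho z)\eta^2$ to $G$. The old trajectory, with $\eta=0$, is still a solution. For $M\ge1$ and small $\epsilon$ we obtain a tame cell. Eliminating $\eta$ from its variational equation adds to the equation for $Y=(\Xi,V)$ the term
$$g(\tau)\int_0^\tau k(\tau,s)\langle g(s),Y(s)\rangle\,ds,\qquad k=\epsilon^2e^{M(\varphi(\tau)-\varphi(s))}.$$

Choose $\epsilon=\epsilon_M$ so that $k$ has mass $\Lambda$ on $0\le s\le\tau\le T'$. As $M\to\infty$, we have $\epsilon_M\to0$, and this mass concentrates at $(\tau,s)=(T,0)$. By Gronwall's inequality, $Y$ stays bounded on $[0,T']$. In the limit it solves (3.1) with the jump $2\alpha\Lambda g(T)$ at time $T$. The $\eta$-component at $T'$ is $O(\epsilon_M)$, because $\varphi\ge0$ on $[0,T']$.

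After $T'$ we have $\bar\omega-\rho\bar z>0$, so the growth bound $Ce^{\theta\tau/8}$ holds uniformly in $M$. By dominated convergence, $V(\infty)$ tends to the left side of (3.3).

Fix $M$ so large that the gain is negative. The gain is continuous in $\epsilon\in[0,\epsilon_M]$ and is nonnegative at $\epsilon=0$. Hence it has a zero. □

We now join cells. Fix a finite list of cells, and take a sequence of $N$ of them in which each is compatible with the next. Let $K$ be large. **The constants $c,C$, and the required size of $K$, depend only on the list.**

Cell $j$ has variables $w_j$, called *level* $j$, and $w_{N+1}$ is one more signed coordinate. Given $R_j>0$ and signed unit vectors $\mathbf e_j$, put $z_j=\langle\mathbf e_j,w_j\rangle$ and
$$q=\sum_{j=1}^N\frac{K^{-j}}{R_j}\Big(G_j(w_j,z_{j+1})+\frac12z_{j+1}\sum_{i<j}|w_i|^2\Big). \tag{3.4}$$
Set $x_j=w_j/R_j$, $r_j=R_{j+1}/R_j$ and $\tau_j=K^{-j}t$. At level $j$, a prime denotes $d/d\tau_j$, and $\bar w_j,\bar\omega_j,a_j$ are evaluated at $\tau_j$. We write $\int_s^t\cdots d\tau_j$ for $K^{-j}\int_s^t\cdots dt$. The descent equations are
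$$x_j'=-\nabla H_j(x_j)-(\omega_jQ_j+d_j)x_j+\frac K{r_{j-1}}F_{j-1}\mathbf e_j, \tag{3.5}$$
$$\omega_j=r_j\langle\mathbf e_{j+1},x_{j+1}\rangle,\quad d_j=\sum_{i>j}K^{j-i}\omega_i,\quad F_j=-\frac12x_j^TQ_jx_j-\frac12\sum_{i<j}\frac{R_i^2}{R_j^2}|x_i|^2.$$
The last term of (3.5) is absent for $j=1$, and is the only term for $j=N+1$.

Let $T_j$ be the time in (3.2) for cells $j,j+1$. Put $T_N=\infty$ and $a_{N+1}=1$. Define
$$\delta=K^{-1/2},\qquad \phi_j=\theta_jK\int_0^{\min(\tau_{j+1},T_j)}a_{j+1}(s)\,ds,\qquad \Psi_j=\sum_{i=j}^N\phi_i.$$
Then $c\min(\tau_j,K)\le\phi_j\le\theta_j\tau_j$ and $\phi_N=\theta_N\tau_N$. In particular, $\Psi_j\ge clK$ when $\tau_j\ge K^l$ and $l\ge1$ is an integer. Consequently, for $j\le N$,
$$e^{-\Psi_j/16}\le C(1+\tau_j)^{-3},\qquad|\bar w_j|\le Ce^{-7\Psi_j/8}. \tag{3.6}$$

We shall meet functions $\omega_j$ that satisfy, for all $j\le N$,
$$|\omega_j-\theta_ja_{j+1}|\le C(1+\tau_j)^{-2}+C\delta e^{-\Psi_{j+1}/8}. \tag{3.7}$$
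Any such functions also satisfy $|d_j|\le C/K$ and, with $\omega^-=\max(-\omega,0)$,
$$\begin{gathered}\Big|\int_0^t\omega_j\,d\tau_j-\phi_j\Big|\le\frac{\phi_j}{150}+C\min(1,\tau_j),\qquad \|Q_j\|\int_0^t\omega_j^-\,d\tau_j\le\frac{\phi_j}{100}+C,\\ \Big|\int_0^td_j\,d\tau_j-\Psi_{j+1}\Big|\le\frac{\Psi_{j+1}}{100}+C.\end{gathered} \tag{3.8}$$
Indeed, $a_{j+1}\ge c$ while $\tau_{j+1}\le T_j$. In that range $\omega_j^-\le C(1+\tau_j)^{-2}$, and the error in (3.7) integrates to at most $C\min(1,\tau_j)+C\delta\phi_j$. Beyond that range, (3.2) gives $\|Q_j\|\int|\omega_j|\,d\tau_j\le(\frac1{200}+C\delta)\phi_j(\infty)$. The third inequality follows by summing the first, since $\sum_{i>j}\min(1,\tau_i)\le C+C\Psi_{j+1}/K$.

**Lemma 5.** For every $R_1>0$ there are $R_j$, $\mathbf e_j$ and a solution of (3.5) on $[0,\infty)$ with the following properties.

(a) The signed part of $x_j(0)$ vanishes for $2\le j\le N+1$. For $j\le N$, we have $r_j=\theta_j+O(\delta)$, and $\mathbf e_j$ is within $O(\delta)$ of the input of cell $j$. Also $x_{N+1}\to1$.

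(b) For $j\le N$, $|x_j-\bar w_j|\le\delta e^{-\Psi_j/2}+Ce^{-7\Psi_j/8}(1+K\tau_j)^{-2}$. The last term can be omitted for $j=1$ and for even coordinates. In particular, $|x_j|\le Ce^{-\Psi_j/2}$.

(c) For $j\le N$, $|\omega_j-\bar\omega_j|\le C(\delta+\tau_j/K)$, and (3.7) holds.

*Proof. Step 1: trial functions.* Let $\mathcal U$ consist of the families $(U_j)_{j\le N}$ with $|U_j|\le\delta e^{-\Psi_j/2}$ and Lipschitz constant at most $M_1$ in $\tau_j$. The constant $M_1$ is fixed in Step 4. This set is convex, and compact under locally uniform convergence.

Put $X_j=\bar w_j+U_j$ and $X_{N+1}=1$. Let $\zeta_j$ be the signed part of $X_j(0)$, and let $\mathbf e_j=\zeta_j/|\zeta_j|$. Starting from $x_1=X_1$, define recursively
$$\Omega_j=\int_0^tF_j\,d\tau_j,\qquad r_j=\frac{\Omega_j(\infty)}{|\zeta_{j+1}|},\qquad x_{j+1}=X_{j+1}-\frac{\Omega_j(\infty)-\Omega_j}{r_j}\,\mathbf e_{j+1}.$$
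We claim that, for a suitable constant $M_2$,
$$r_{j-1}=\theta_{j-1}+O(\delta),\qquad|x_j-X_j|\le M_2e^{-7\Psi_j/8}(1+K\tau_j)^{-2}. \tag{3.9}$$
Assume this up to level $j$. Then $r_i^{-2}\le\Gamma$ for $i<j$, where $\Gamma\ge2$ is a constant. By (3.6),
$$\int_t^\infty|X_j|^2d\tau_j\le\frac{Ce^{-7\Psi_j/8}}{(1+\tau_j)^2},\qquad\int_t^\infty\Big|F_j+\frac12X_j^TQ_jX_j\Big|d\tau_j\le\frac{C(M_2)}K\,\frac{e^{-7\Psi_j/8}}{(1+\tau_j)^2}.$$
In the second integral, level $i<j$ contributes with the summable factor $(\Gamma/K)^{j-i}$. It follows that
$$\Omega_j=\bar\omega_j-\int_0^t\bar w_j^TQ_jU_j\,d\tau_j+O(1/K).$$
Choosing $M_2$ first and then $K$, we get (3.9) at level $j+1$.

By construction,
$$\omega_j=r_j\langle\mathbf e_{j+1},X_{j+1}\rangle-(\Omega_j(\infty)-\Omega_j)=\Omega_j+r_j\langle\mathbf e_{j+1},X_{j+1}-X_{j+1}(0)\rangle.$$
The first expression gives (3.7). The second gives
$$\omega_j=\bar\omega_j-\int_0^t\bar w_j^TQ_jU_j\,d\tau_j+O\big((1+\tau_j)/K\big). \tag{3.10}$$
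Thus every trial family satisfies (a)–(c).

*Step 2: the equation.* We drop the index $j$. Equation (3.5) reads $X'=-\nabla H(x)-(\omega Q+d)x$. Equivalently,
$$U'+(\omega Q+d)U+\mathcal BU=h, \tag{3.11}$$
where $\mathcal BU=\nabla^2H(\bar w)U-\big(\int_0^t\bar w^TQU\,d\tau\big)Q\bar w$ and
$$\begin{aligned}h={}&-\big[\nabla H(x)-\nabla H(\bar w)-\nabla^2H(\bar w)U\big]-(\omega Q+d)(x-X)\\&-\Big[\Big(\omega-\bar\omega+\int_0^t\bar w^TQU\,d\tau\Big)Q+d\Big]\bar w.\end{aligned}$$
By (3.9) and (3.10), $|h|\le Ce^{-7\Psi/8}[(1+\tau)/K+(1+K\tau)^{-2}]$. Hence
$$\int_0^\infty|h|e^{3\Psi/4}d\tau\le\frac CK,\qquad\int_0^\infty\big|((\omega-\bar\omega)Q+d)U\big|\,d\tau\le\frac CK. \tag{3.12}$$

*Step 3: two linear problems.* First, the operator $U\mapsto U'+\bar\omega QU+\mathcal BU$ has a bounded linear right inverse $\mathcal R:L^1\to L^\infty$. Indeed, the problem is (3.1) with a forcing term and the condition $V(0)=0$. This system is an integrable perturbation of $\Xi'=-\theta Q\Xi$, $V'=0$. On a far half-line, the bounded Green function and a Neumann series give a bounded solution. Extend it back to $0$. Then subtract a multiple of the bounded homogeneous solution $(\bar w',\bar\omega')$ to obtain $V(0)=0$. This is possible because $\bar\omega'(0)\ne0$.

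Second, let $\Pi^\pm$ be the positive and negative spectral projections of $Q$. Solve $Y'+(\omega Q+d)Y=g$ with $\Pi^+Y(0)$ given and $\Pi^-Y=0$ at $\tau=KT_j$. We claim that
$$|Y|\le Ce^{-\Psi/2}\Big(|\Pi^+Y(0)|+\int_0^\infty|g|e^{3\Psi/4}d\tau\Big). \tag{3.13}$$
For an eigenvalue $\lambda$ of $Q$, the kernel is $\exp(-\int_s^t(\lambda\omega+d)\,d\tau)$. There are two cases.

- It is used forward in time when $\lambda\ge1$, and when $\lambda<0$ and $\tau(s)\ge KT_j$. In the latter case $\phi(s)=\phi(t)$. In both cases, (3.8) bounds it by $C\exp(-0.98\Psi(t)+1.01\Psi(s))$.
- It is used backward in time when $\lambda<0$ and $\tau(s)\le KT_j$. There it is bounded, because $\omega^-$ and $|d|$ have bounded integrals on that range. (Recall that $d_N=0$.)

Since $\Psi$ is nondecreasing, the kernel is always at most $Ce^{-\Psi(t)/2+3\Psi(s)/4}$. This proves (3.13).

*Step 4: a fixed point.* At each level put $\tilde U=\mathcal R\big(h-((\omega-\bar\omega)Q+d)U\big)$. By (3.12), $|\tilde U|\le C/K$, so $|\mathcal B\tilde U|\le C|\bar w|/K$. Let $Y$ solve the second problem with $g=h-\mathcal B\tilde U$ and $\Pi^+Y(0)=\Pi^+\tilde U(0)$. Then
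$$|Y|\le CK^{-1}e^{-\Psi/2}\le\delta e^{-\Psi/2}.$$
Also $|Y'|\le C+C(M_1)/K$, where the first constant is independent of $M_1$. Choosing $M_1$ and then $K$, we obtain a map $U\mapsto Y$ of $\mathcal U$ into itself. It is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point.

At the fixed point, $Z=U-\tilde U$ is bounded and satisfies $Z'+\bar\omega QZ=0$ and $\Pi^+Z(0)=0$. Hence $Z=0$, and (3.11) holds. □

**Lemma 6.** There is a tame cell $\mathsf A$ such that $\theta_{\mathsf A}\theta_{\mathsf Z}>3$ and $\mathsf Z$ is compatible with a following $\mathsf A$.

*Proof.* Apply Lemma 5 with $N=2$ and $R_1=1$ to a cell of large factor from Lemma 3, followed by $\mathsf B$. Regard $K^2R_2q$ as a form in $w=(w_1,w_2)$ and $\omega=w_3$. Its matrix is $I\oplus Q_{\mathsf B}$. Since $z_2(0)=0$, we have $\omega'(0)<0$.

Rescale the trajectory by $x(t)\mapsto\lambda x(\lambda t)$ so that its initial signed part has length one. We obtain a tame cell with factor $\theta_1\theta_{\mathsf B}+O(\delta)$.

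As $K\to\infty$, its profile, in the time $\tau_1$, converges to $a_1$. The convergence is in $L^1$ by (b), and in $C^1$ on bounded intervals by (3.5) and (c). Since $a_1>0$ and $a_1'<0$, condition (3.2) holds for large $K$. Fix one such $K$. □

From now on the list is $\{\mathsf A,\mathsf Z\}$, no two copies of $\mathsf A$ are adjacent, and $K$ is a new large parameter. Let $x$ be the solution of Lemma 5. Integrating (3.5) and using $\int_0^t|x_i|^2dt\le C\min(t,K^i)$ gives, for integers $L\ge1$,
$$|x_j(t)-x_j(0)|\le CK(\Gamma/K)^L\qquad\text{for }t\le K^{j-L}. \tag{3.14}$$

**Lemma 7.** For each large $K$ there are $\varepsilon>0$ and $L_0$, independent of the sequence of cells, with the following property. Let $L\ge L_0$, let $1\le j_0<j_1<N$, and suppose that
$$t_0:=K^{j_0+L+1/2}<t_1:=K^{j_1-L}.$$
Let $p$ be the restriction of $q$ to levels $j_0,\dots,j_1$, and let $(R_j\tilde x_j)$ be a descent trajectory of $p$. If
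$$|\tilde x_j(t_0)-x_j(t_0)|\le\varepsilon e^{-\Psi_j(t_0)/6}\qquad(j_0\le j\le j_1), \tag{3.15}$$
then the trajectory exists on $[t_0,t_1]$, and $|\tilde x_j|\le Ce^{-\Psi_j/8}$ there.

*Proof. Step 1: setting.* Extend $\tilde x$ by zero to the other levels. It satisfies (3.5) for $j_0\le j\le j_1$. Write $\xi_j$, $\Delta\omega_j$, $\Delta d_j$ and $\Delta F_j$ for the differences between the quantities of $\tilde x$ and those of $x$. For $t^*\le t_1$, put
$$W_j=e^{\phi_j/4-\Psi_j/8},\qquad\nu=\varepsilon+\max_{j\le j_1}\sup_{[t_0,t^*]}|\xi_j|/W_j.$$
Given $\varepsilon$, by (3.6) and (3.14) we can choose $L_0$ so that, on $[t_0,t_1]$, we have $|\xi_j|\le\varepsilon W_j$ for $j<j_0$ and $|\Delta\omega_j|\le\varepsilon$ for $j\ge j_1$. In particular, $\nu\le2\varepsilon$ when $t^*=t_0$.

We have $\phi_j\le C_0K$ for $j<N$. Assume that
$$\nu\le\varepsilon_1:=K^{-1}e^{-C_0K}.$$
We shall deduce $\nu\le C\varepsilon$. For small $\varepsilon$, continuation in $t^*$ then proves the lemma. All integrals below are restricted to $[t_0,t^*]$.

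*Step 2: basic estimates.* For $j\le j_1$, the assumption gives
$$|\xi_j|\le K^{-1}e^{-\Psi_j/8},\quad(|x_j|+|\xi_j|)|\xi_j|\le C\nu e^{-\Psi_j/4},\quad|\Delta\omega_j|+K|\Delta d_j|\le C\nu e^{\Psi_j/8}.$$
Therefore
$$\int_t^{t^*}|\Delta F_j|e^{\Psi_{j+1}/6}d\tau_j\le C\nu(1+\tau_j)^{-2}, \tag{3.16}$$
and the levels $i<j$ contribute at most $C\nu/K$ to this integral. Denote its value at $t=t_0$ by $\mathcal I_j$, with $\mathcal I_0=0$.

The functions $\tilde\omega_j$, extended by $\omega_j$ outside $[t_0,t^*]$, satisfy (3.7). For $j\ge j_1$ this uses $\Psi_{j+1}(t_1)\le C$. Hence they satisfy (3.8). For $j_0\le j\le j_1$, the exact difference equation is
$$\xi_j'=-\big(\nabla^2H_j(x_j+\tfrac12\xi_j)+\tilde\omega_jQ_j+\tilde d_j\big)\xi_j-(\Delta\omega_jQ_j+\Delta d_j)x_j+\frac K{r_{j-1}}\Delta F_{j-1}\mathbf e_j. \tag{3.17}$$
By tameness, the growth rate due to the first term is at most
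$$C|x_j+\tfrac12\xi_j|+\tfrac1{10}\tilde\omega_j^++\|Q_j\|\tilde\omega_j^--\tilde d_j.$$
By (3.8), the propagator from $s$ to $t$ thus has norm at most $CW_j(t)e^{\Psi_{j+1}(s)/6}$. Variation of constants gives
$$\frac{|\xi_j|}{W_j}\le C\Big(\varepsilon+\frac\nu K+\mathcal I_{j-1}+\int|\Delta\omega_j|e^{-\Psi_j/3}d\tau_j\Big). \tag{3.18}$$

*Step 3: using the zero gain.* Fix $\sigma>1$ and take $K>\sigma^2$. Let $\mathcal E$ denote any bound of the form
$$C\nu/\sigma+C_\sigma(\varepsilon+\nu\delta).$$
Put $V_j=\int_{t_0}^t\Delta F_j\,d\tau_j$ and $c_{j+1}=V_j(t^*)/r_j$. Then $|c_{j+1}|\le C\mathcal I_j\le C\nu$. We claim that $\mathcal I_j\le\mathcal E$ for all $j<j_1$.

For $j\le j_0+L$, this follows from (3.16), because $\tau_j(t_0)\ge K^{1/2}$.

Let $j_0+L<j<j_1$, so that $\tau_j(t_0)\le\delta$. While $\tau_j\le\sigma$, integrating (3.17) at level $j+1$ gives
$$\Delta\omega_j=V_j+O(\varepsilon+\sigma\nu/K). \tag{3.19}$$
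The function $\Xi_j=\xi_j+(c_j-V_{j-1}/r_{j-1})\mathbf e_j$ starts at $c_j\mathbf e_j+O(\varepsilon)$. Its derivative is the right side of (3.17) without the last term. By (3.16), $|\Xi_j-\xi_j|\le C\nu(1+K\tau_j)^{-2}$.

These facts and Lemma 5 show that, on $\tau_j\le\sigma$, the pair $(\Xi_j,V_j)$ solves (3.1) up to an error of $L^1$ norm at most $C_\sigma(\varepsilon+\nu\delta)$. Its initial value differs from $c_j(\bar\Xi,\bar V)$ by $O(\varepsilon+\nu\delta)$. Gronwall's inequality yields
$$\int_{\tau_j\le\sigma}|\Delta F_j-c_j\bar V'|\,d\tau_j\le\mathcal E.$$
By (3.16), the range $\tau_j>\sigma$ contributes at most $C\nu/\sigma$ to $\mathcal I_j$. We obtain three conclusions.

- Always, $\mathcal I_j\le C|c_j|+\mathcal E$.
- If cell $j$ is $\mathsf Z$ and $\tau_j(t^*)\ge\sigma$, then $|c_{j+1}|\le\mathcal E$, because $\bar V(\infty)=0$.
- If $\tau_j(t^*)\le\sigma/K$, then directly $|c_{j+1}|\le C\sigma\nu/K$.

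At most one index has $\sigma/K<\tau_j(t^*)<\sigma$, and one of any two consecutive cells is $\mathsf Z$. So among any three consecutive indices, one has $|c_{j+1}|\le\mathcal E$. The first conclusion, applied at most three times, proves the claim.

Finally, the integral in (3.18) is at most $\mathcal E$. The range $\tau_j>\sigma$ contributes at most $C\nu/\sigma$. The range $\tau_j\le\sigma$ is empty for $j\le j_0+L$. For the remaining levels, use (3.19) and $|V_j|\le\mathcal I_j$, or use $|\Delta\omega_{j_1}|\le\varepsilon$. Hence
$$\nu\le C\nu/\sigma+C_\sigma(\varepsilon+\nu\delta).$$
Choosing $\sigma$ first and then $K$, we get $\nu\le C\varepsilon$. □

## 4. A lower bound independent of the dimension

**Theorem 3.** There is an absolute $c>0$ such that, for every $n\ge2$, we have $P(\mathcal A)>c$ on a nonempty open set of regular third-order tensors of dimension $n$. Consequently, after decreasing $c$ if necessary,
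$$c\le\pi_3(n)\le\tfrac12-c\qquad\text{for all }n\ge2.$$

*Proof. Step 1: the chain.* Fix $K$ and $\varepsilon$ as in Lemma 7. Next fix $L\ge L_0$ so that the right side of (3.14) is at most $\varepsilon/4$. Then fix a large $R_*$. None of these depends on $n$, which we first assume to be large.

Take $n$ copies of the pair $\mathsf A,\mathsf Z$, followed by $n$ copies of $\mathsf Z$. By Lemma 5(a), $R_j$ at least doubles every two steps in the first part, and at least halves at each step in the second. Choose $R_1$ so that the squares of all even coordinates of $w(0)$ sum to $n$. Then $\max R_j\asymp\sqrt n$.

Let $j_0$ and $j_1$ be the first and last indices with $R_j\ge R_*$. Then $1<j_0<j_1<N$ and $j_1-j_0\asymp\log n$. Moreover,
$$R_{j_0},R_{j_1}\le CR_*,\qquad\sum_{j=j_0}^{j_1}R_j^{-2}\le CR_*^{-2},\qquad\sum_{j\notin[j_0,j_1]}R_j^2\le CR_*^2. \tag{4.1}$$

In the form $p$ of Lemma 7, replace the square of each even coordinate $y$ by $|\mathbf y|^2$, where $\mathbf y\in\mathbb R^D$ and $D=\lceil y(0)^2\rceil$. The result is again a cubic form, still denoted by $p$. Under its descent, $|\mathbf y|$ obeys the equation of $y$.

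The number of variables is $n+O(R_*^2+\log n)$. The largest block has size of order $n$, and we adjust that size to make the total $n-1$. Every block then has $|\sqrt D-y(0)|\le2$.

*Step 2: a Gaussian start.* Start the descent of $p$ at time $t_0$ from a standard Gaussian vector. The levels are independent, and $\mathbb E(|\mathbf y|-\sqrt D)^2\le2$ for each block.

Let $j>j_0+2L$. Then $\Psi_j(t_0)\le1$, and $|x_j(t_0)-x_j(0)|\le\varepsilon/4$ by (3.14). The signed part of $x_j(0)$ is zero. By Chebyshev's inequality, (3.15) fails at level $j$ with probability at most $C/(\varepsilon R_j)^2$. By (4.1), these probabilities sum to at most $1/2$ if $R_*$ is large.

For the other $2L+1$ levels, the dimensions, the amplitudes $R_j$ and the numbers $\Psi_j(t_0)$ are bounded independently of $n$. The target values of their even coordinates are positive, since the flow preserves those signs. These levels therefore satisfy (3.15) with probability bounded below independently of $n$.

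Thus (3.15) holds with probability at least some $c_1>0$ independent of $n$. On this event, let $Y(s)$, $0\le s\le T:=t_1-t_0$, be the descent trajectory of $p$. Lemma 7 gives
$$\int_0^T|Y|^2ds\le C\sum_{j\le j_1}R_j^2K^j\le CR_*^2K^{j_1}\le M^2T, \tag{4.2}$$
where $M^2=CR_*^2K^L$ is independent of $n$.

*Step 3: the last variable.* On $\mathbb R^{n-1}\times\mathbb R$, define
$$\hat q(w,\chi)=p(w)+\frac{\chi|w|^2}{2MT}.$$
Its descent has the form $w=\lambda Y(s)$ with $ds/dt=\lambda$, where
$$\frac{d\lambda}{ds}=-\frac\chi{MT},\qquad\frac{d\chi}{ds}=-\frac{\lambda|Y|^2}{2MT},\qquad\lambda(0)=1.$$
Suppose that (4.2) holds and $\chi(0)\ge2M$. Then $\chi\ge3M/2$ as long as $\lambda>0$. So $\lambda$ has a simple zero at some $s\le2T/3$, which corresponds to $t=\infty$. Hence $(w,\chi)\to(0,\chi_\infty)$ with $\chi_\infty>0$. For a Gaussian start, this has probability at least $c_1\Pr(\chi(0)\ge2M)$, which is independent of $n$.

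On the sphere, $(0,1)$ is a nondegenerate local minimizer of $\hat q$ with value $0$. Lemma 2, applied to a small cap around it, proves the assertion for large $n$. For the finitely many remaining $n$, apply Lemma 2 to $\chi|w|^2$. The upper bound is Theorem 2. □

**Remark 1.** The same tensors affect the shifted power method $u\mapsto(\mathcal Au^2+\alpha u)/|\mathcal Au^2+\alpha u|$. This map is a consistent discretization of the spherical flow with step $1/\alpha$. For each of these tensors and all sufficiently large $\alpha$, it carries the compact set in the proof of Lemma 2 into the cap and keeps it there. For large $\alpha$, the values $\mathcal Au_k^3$ converge to a Z-eigenvalue [3, Theorem 4.4]. The method therefore returns a negative Z-eigenvalue with probability greater than $c$.

**Remark 2.** For odd order there is a simple remedy. If $\mathcal Ax(0)^m<0$, replace $x(0)$ by $-x(0)$. By Lemma 1, the flow for a regular tensor then almost surely avoids the origin, and no shift is needed.

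## 5. Conclusions

For regular tensors of odd order, gradient flow for (1.1) can end at the zero critical point with a probability that does not decay with the dimension. The supremum is $1/2$ for odd orders at least five. For order three it is bounded away from both $0$ and $1/2$, although only one local maximizer can be responsible.

These are worst-case statements. The third-order examples are badly scaled, the constant $c$ is not explicit, and we make no claim about the conjugate gradient iteration of [6]. Whether $\pi_3(n)$ has a limit remains open.
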